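# A SHORT PROOF OF THE ATKINSON–CHURCH–HARRIS THEOREM ON DECISIONS UNDER COMPLETE IGNORANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this paper is the finite game against Nature, in which a statistician chooses among finitely many decisions while knowing nothing about which of finitely many states holds. F. V. Atkinson, J. D. Church and B. Harris [1] asked eight properties of a method of choice, and proved in their Theorem 2 that an iterated form of minimax regret has all of them. We give a short, self-contained proof of this theorem, for the same procedure and for every sequence of tolerances they allow. The main step is an explicit estimate, obtained by mixing two strategies, which gives both the continuity of the procedure and its independence of inessential strategies.

Earlier lists of requirements are due to H. Chernoff [3] and J. W. Milnor [5]. The theorem has been extended by B. Efron [4] and E. Nordbrock [6].

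A decision problem is a real $m\times n$ matrix $A$, whose $(i,j)$ entry is the loss from decision $i$ in state $j$. Inequalities between vectors of $\mathbb R^n$ are read coordinatewise. We write $\mathbf 1=(1,\dots,1)$ and

$$\rho(x,y)=\max_i\,(x_i-y_i),\qquad d(x,y)=\max_i\,|x_i-y_i|.$$

**2. Strategies and their loss vectors.** A mixed strategy is a probability vector $\phi$ on the rows of $A$, and its loss vector is $\phi A$. The loss vectors fill out $C(A)$, the convex hull of the rows.

We say that $y$ dominates $x$ if $y\le x$ and $y\ne x$. A point of $C(A)$ is admissible if no point of $C(A)$ dominates it, and essential if it is also an extreme point of $C(A)$. The essential rows of $A$ form a matrix $E_A$.

**3. A decision procedure with the eight properties.** A decision procedure assigns to each $A$ a set $Q(A)$ of optimal loss vectors. The requirements of [1] are as follows.

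*Property 1.* $\emptyset\ne Q(A)\subset C(A)$.

*Property 2.* Permuting the rows of $A$ leaves $Q(A)$ unchanged, and permuting the columns permutes the coordinates of $Q(A)$ in the same way.

*Property 3.* All points of $Q(A)$ are admissible.

*Property 4.* $Q(A)$ is convex.

*Property 5.* If $\lambda>0$, $c\in\mathbb R^n$, and $A'$ arises by replacing each row $a$ of $A$ with $\lambda a+c$, then $Q(A')=\lambda Q(A)+c$.

*Property 6.* If $A'$ arises from $A$ by deleting columns without changing the convex hull of the columns, then $Q(A')$ arises from $Q(A)$ by deleting the same coordinates.

*Property 7.* $C(E_A)=C(E_{A'})$ implies $Q(A)=Q(A')$.

*Property 8.* If $A_k\to A$ entrywise and $x^{(k)}\in Q(A_k)$, then all limit points of the sequence $x^{(k)}$ belong to $Q(A)$.

The procedure below is the modification, made in [1], of a construction of Milnor [5]. Most of the proof in [1] is spent on Property 8. It uses two theorems on convex polyhedra, a constant depending on $C(A)$, a second family of shrunken sets, a smallness condition on the perturbation at each stage, and a separate argument when the minimax regret is zero.

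Efron [4] carried the procedure over to closed bounded convex sets, and Nordbrock [6] gave sufficient conditions for the eight properties in general decision problems. It is therefore already known that polyhedra can be dispensed with. The simplification offered here is Lemma 4, a single estimate which holds for all problems and perturbations of all sizes, has a constant depending only on the tolerances, and gives Properties 7 and 8 together. We know [4] and [6] only through their published summaries, so we cannot compare their proofs with ours in detail or exclude some overlap.

Several ingredients are borrowed. The averaging in Lemma 1 is familiar from the theory of centers of convex sets begun by M. S. Brodskii and D. P. Milman [2]. The argument of Lemma 2 and the observation about deleted columns in Lemma 3 are essentially those of [1]. Moving a point toward a minimizer, as in Lemma 4, is a standard device in the stability theory of convex programs; see S. M. Robinson [7] and R. T. Rockafellar and R. J-B Wets [8, Theorem 7.69]. No result of these works is assumed.

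Fix positive numbers $\epsilon_h\to0$, and let $Q_1=C(A)$. Given the non-empty compact convex set $Q_h$, let $v_h$ be the vector whose $i$th coordinate is $\min_{x\in Q_h}x_i$. The maximum regret of $x$ relative to $Q_h$ is

$$r_h(x)=\rho(x,v_h)=\max_{y\in Q_h}\rho(x,y).\tag{1}$$

This function is continuous, convex, and non-decreasing in each coordinate. Define

$$z_h=\min_{x\in Q_h}r_h(x),\qquad t_h=z_h+\epsilon_hz_1,\qquad Q_{h+1}=\{x\in Q_h: r_h(x)\le t_h\},\tag{2}$$

and put $Q(A)=\bigcap_hQ_h$. Since $r_h(x)=d(v_h,x)$ on $Q_h$, this is exactly the procedure of [1].

Choose $p_h\in Q_h$ with $r_h(p_h)=z_h$. Then $p_h\in Q_{h+1}$, so $Q_{h+1}$ is again non-empty, compact and convex. Also $z_{h+1}\le r_{h+1}(p_h)\le r_h(p_h)=z_h$. Thus

$$z_1\ge z_2\ge\cdots\ge0,\qquad\text{and}\qquad v_h\le x\le v_h+t_h\mathbf 1\quad\text{for }x\in Q_{h+1}.\tag{3}$$

Primes will mark the corresponding objects for a second problem $A'$.

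LEMMA 1. *We have $t_h\to0$, and $Q(A)$ has exactly one element, $s=s(A)$. In particular, Properties 1 and 4 hold.*

PROOF. For each $i$, choose a point of $Q_{h+1}$ with least $i$th coordinate, and let $\bar x\in Q_{h+1}$ be the average of these $n$ points. In any given coordinate, one of the points attains the minimum over $Q_{h+1}$, and by (3) the others exceed it by at most $t_h$. Hence

$$z_{h+1}\le r_{h+1}(\bar x)\le(1-1/n)\,t_h .$$

By (3), $z_h$ has a limit $z\ge0$, and $t_h$ has the same limit. So $z\le(1-1/n)z$, and $z=0$. The nested non-empty compact sets $Q_{h+1}$ have $d$-diameters at most $t_h\to0$, so they have exactly one point in common. ∎

LEMMA 2. *Property 3 holds.*

PROOF. Let $x\in C(A)$ and $x\le s$. Then $r_h(x)\le r_h(s)\le t_h$ for all $h$. By induction $x$ lies in every $Q_h$, so $x=s$. ∎

LEMMA 3. *Properties 2, 5 and 6 hold.*

PROOF. Each property asserts that $s'=Ts$ for a map $T$ of $C(A)$ onto $C(A')$. This map is, respectively, a permutation of coordinates, the map $x\mapsto\lambda x+c$, or a deletion of coordinates. Taking $\lambda=1$ in the first and last cases, we have

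$$\rho(Tx,Ty)=\lambda\rho(x,y)\qquad\text{for }x,y\in C(A).$$

This is immediate in the first two cases. In the last, each deleted column is a convex combination of the retained columns. Each deleted coordinate of $x-y$ is then a convex combination of the retained coordinates, and cannot exceed their maximum.

If $TQ_h=Q_h'$, as is true for $h=1$, then (1) gives $r_h'(Tx)=\lambda r_h(x)$, and so $z_h'=\lambda z_h$. Together with $z_1'=\lambda z_1$, this gives $t'_h=\lambda t_h$ and $TQ_{h+1}=Q_{h+1}'$. Thus $Ts$ lies in every $Q_h'$, and $Ts=s'$. ∎

For the remaining two properties we compare problems by domination. For $\delta>0$, call two subsets of $\mathbb R^n$ *$\delta$-close* if, for each point $x$ of either set, the other set contains a point $x'\le x+\delta\mathbf 1$. Put

$$L_1=1,\qquad L_{h+1}=(3+4/\epsilon_h)L_h .$$

LEMMA 4. *If $C(A)$ and $C(A')$ are $\delta$-close, then for every $h$ the sets $Q_h$ and $Q_h'$ are $L_h\delta$-close, and*

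$$d(s,s')\le t_h+(3+2\epsilon_h)L_h\delta.\tag{4}$$

PROOF. Suppose that $Q_h$ and $Q_h'$ are $\gamma$-close with $\gamma=L_h\delta$, as is true for $h=1$. Their coordinatewise minima then satisfy $d(v_h,v_h')\le\gamma$. Hence

$$r_h'(x')\le r_h(x)+2\gamma\qquad\text{whenever }x'\le x+\gamma\mathbf 1.\tag{5}$$

Taking $x=p_h$ and using symmetry, we get $|z_h-z_h'|\le2\gamma$. In the same way $|z_1-z_1'|\le2\delta\le2\gamma$, so

$$|t_h-t_h'|\le(2+2\epsilon_h)\gamma.\tag{6}$$

By (3), $d(s,s')\le d(v_h,v_h')+\max(t_h,t_h')$, and (4) follows for this $h$.

It remains to pass to $h+1$. Let $x\in Q_{h+1}$, and choose $x'\in Q_h'$ with $x'\le x+\gamma\mathbf 1$. By (5) and (6),

$$r_h'(x')\le t_h'+\eta,\qquad\text{where }\eta=(4+2\epsilon_h)\gamma>0 .$$

We remove the excess $\eta$ by mixing $x'$ with $p_h'$. Set

$$\theta=\frac{\eta}{\eta+\epsilon_hz_1'}\in(0,1],\qquad y=(1-\theta)x'+\theta p_h'\in Q_h' .$$

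By convexity,

$$r_h'(y)\le z_h'+(1-\theta)(\epsilon_hz_1'+\eta)=t_h',$$

so $y\in Q_{h+1}'$. Moreover $p_h'\le v_h'+z_h'\mathbf 1\le x'+z_1'\mathbf 1$, and $\theta z_1'\le\eta/\epsilon_h$. Therefore

$$y\le x'+\theta z_1'\mathbf 1\le x+(\gamma+\eta/\epsilon_h)\mathbf 1=x+L_{h+1}\delta\,\mathbf 1 .$$

The same argument applies with $A$ and $A'$ exchanged, so $Q_{h+1}$ and $Q_{h+1}'$ are $L_{h+1}\delta$-close. ∎

To apply this to Property 7 we need the elementary fact that every loss vector is matched or dominated by a mixture of essential rows. It is proved in the appendix as Theorem A.

LEMMA 5. *Properties 7 and 8 hold.*

PROOF. If $C(E_A)=C(E_{A'})$, this common set lies in both $C(A)$ and $C(A')$. By Theorem A, the latter two sets are $\delta$-close for every $\delta>0$. Letting $\delta\to0$ in (4) gives $d(s,s')\le t_h$ for all $h$. By Lemma 1, $s=s'$.

If $A_k\to A$, choose positive $\delta_k\to0$ bounding the absolute values of the entries of $A_k-A$. Using the same mixed strategy in both problems shows that $C(A)$ and $C(A_k)$ are $\delta_k$-close. Then (4) gives $\limsup_k d(s(A),s(A_k))\le t_h$ for all $h$. By Lemma 1, $s(A_k)\to s(A)$. ∎

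Lemmas 1, 2, 3 and 5 together give the following result. It contains Theorem 2 of [1], where the sequence is also required to be non-increasing.

THEOREM. *For every sequence of positive numbers $\epsilon_h\to0$, the procedure $Q(A)=\bigcap_hQ_h$ defined by (1) and (2) selects a single loss vector and has Properties 1 through 8.*

The proofs of Lemmas 1, 2 and 4 use only that $Q_1$ is non-empty, compact and convex. They therefore also give uniqueness, admissibility and continuity in the Hausdorff distance for arbitrary such sets in $\mathbb R^n$, with the same explicit bound (4).

## APPENDIX—A PROPERTY OF ESSENTIAL ROWS

THEOREM A. *For each $x\in C(A)$ there is a $y\in C(E_A)$ with $y\le x$.*

PROOF. Among the points $y\le x$ of $C(A)$, choose one with the least sum of coordinates. It is admissible. Write it as a convex combination, with positive weights, of extreme points of $C(A)$; these are rows of $A$. If one of them were dominated by a point of $C(A)$, substituting that point would produce a point of $C(A)$ dominating $y$. So all of them are essential. ∎
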